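# Independent Neurons Are Optimal up to a Factor Eight in Width: A Density Functional Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a shallow network in distribution space becomes practical when the neurons are drawn independently from one density and only the output layer is fitted. This product ansatz gives up convexity, and also all coordination between neurons. We determine what it costs for bias-free ReLU networks with Gaussian inputs and Barron targets. As the width grows, the rescaled loss of a sampled network converges to an explicit convex functional of the density. The best correlated arrangement of neurons has the same limit, up to a constant that depends only on the dimension, and we bound the resulting overhead in width uniformly over all dimensions. Consequently, for every Barron target whose representing measure is not purely singular, there is a fixed distribution such that $8N$ independent neurons beat the globally optimal network of width $N$, with probability tending to one. For Sobolev targets, such a network is obtained by solving two linear least-squares problems.

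## 1 Introduction

Fitting a network with one hidden layer to a target $f$ is a problem of the form
$$
E_N:=\inf_{X\in W^N}L(X),\qquad L(X):=J[u_X]. \tag{1}
$$
Here $J$ is the squared loss, $X=(w_1,\dots,w_N)$ lists the hidden weights, and $u_X$ is the least-squares fit with these weights. The problem is non-convex in $X$.

Cai, Li and Shen (2020) proposed optimizing the law of $X$ instead. To make this feasible, they borrowed the nested minimization of density functional theory. One first fixes the law $\rho$ of a single neuron and minimizes over all couplings:
$$
F_N[\rho]:=\inf\{\mathbb E\,L(X):\ \text{every } w_j \text{ has law }\rho\}. \tag{2}
$$
The functional $F_N$ is convex and $\inf_\rho F_N[\rho]=E_N$, but there is no practical way to evaluate it. They therefore replace the optimal coupling by the product measure, which gives
$$
G_N[\rho]:=\mathbb E_{X\sim\rho^{\otimes N}}L(X). \tag{3}
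$$
This is easy to estimate but need not be convex, and its closeness to (2) is an assumption. (Their predictor averages several sampled networks. We begin with one network and treat averages in Prop. 5.)

How much is lost by making the neurons independent? We answer this in the limit of large width, for ReLU networks with Gaussian inputs. After rescaling, $F_N$ and $G_N$ converge to two multiples of one convex functional. The product ansatz therefore recovers convexity in the limit, and it selects the same density as the globally optimal network. Its cost is a constant factor in width, and this factor is **less than eight in every dimension**.

## 2 Related work

The squared error of the best $N$-neuron approximation over the Barron ball has order $N^{-1-3/d}$, where $d$ is the dimension of the parameter sphere (Barron, 1993; Bach, 2017a; Siegel and Xu, 2024). Liu, Mao and Xu (2025) reach this order for Sobolev targets with fixed, well-spread neurons. Mao and Xu (2025) prove a matching lower bound for individual smooth targets on the sphere when the neurons are quasi-uniform. These results concern orders of magnitude. We need exact limits for individual targets, with no restriction on the neurons or the output weights.

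Leverage-score sampling gives random feature bounds with a logarithmic oversampling factor (Bach, 2017b; He et al., 2026). Welper (2026) optimizes the sampling density when the output weights are importance weights. That objective is convex, and its minimum has order $N^{-1}$. Least-squares weights lead to a different rate and a different optimal density.

Our problem is equivalent to a cubature problem in a Sobolev space. There, optimally weighted random nodes attain the optimal order, as shown up to logarithms by Ehler, Gräf and Oates (2019) and without them by Krieg and Sonnleitner (2021). The latter is the closest earlier comparison of random and optimal nodes, and its constants depend on the dimension in an unspecified way.

Exact constants and power-law densities are classical in one dimension (Sacks and Ylvisaker, 1966; Barrow and Smith, 1978; Ritter, 2000). They are also known for optimal and random quantizers, through Zador's theory (Graf and Luschgy, 2000), and for compliance problems (Buttazzo, Santambrogio and Varchon, 2006). Our limit theorem has the same shape. The difficulties here are a nonlocal energy, signed weights, and a target that is only a measure.

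Several tools are adapted from elsewhere. The functional (2) is the constrained search of Levy (1979) and Lieb (1983). We localize with sliding windows, as in Conlon, Lieb and Yau (1988). The recursion in Lemma 8 appears as an approximation in Sollich and Halees (2002), and the averaging step is related to the analysis of Chen et al. (2022). The lower bound in Thm. 3 uses the rank argument of Welch (1974), in the signed form that Vybíral (2020) applied to cubature.

## 3 The reduced problem in distribution space

Let $d\ge1$ and let $x$ be standard Gaussian in $\mathbb R^{d+1}$. We consider networks
$$
u(x)=b\cdot x+\sum_{j=1}^N a_j\operatorname{ReLU}(w_j\cdot x).
$$
The linear term belongs to the output layer and can be realized by $2(d+1)$ fixed neurons. Because of it, we may replace each neuron by $\sigma_w(x)=|w\cdot x|/2$, with $w$ in $W=\mathbb S^d/\{\pm1\}$. We write $dw$ for Riemannian volume and $|W|$ for its total mass. Set
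$$
s=\frac{d+3}{2},\qquad \alpha=\frac{2s}{d}=1+\frac3d,\qquad q=\frac{2}{1+\alpha}=\frac{2d}{2d+3}.
$$

The target is a Barron function. Up to a linear term, which is fitted exactly and will be dropped, this means
$$
f=\int_W\sigma_w\,d\mu(w),\qquad \mu=g\,dw+\mu_{\rm sing},
$$
for a finite signed measure $\mu$. This measure is determined by $f$. We call $f$ a *Sobolev target* if $\mu=g\,dw$ with $g\in L^2(W)$, that is, if $f|_{\mathbb S^d}\in H^s$. To simplify constants, we normalize the loss as
$$
J[u]=\|u-f\|_{\mathcal H}^2:=\frac{8\pi^{s+3}}{\Gamma(s)}\,\mathbb E|u(x)-f(x)|^2 .
$$
For a configuration $X$, we write $X/N$ for the measure $N^{-1}\sum_{w\in X}\delta_w$.

**Definition (Density functional).** If the absolutely continuous part of $\rho$ has density $\rho_{\rm ac}$, let
$$
D[\rho]:=\int_W\frac{g(w)^2}{\rho_{\rm ac}(w)^{\alpha}}\,dw\in[0,\infty],\qquad 0/0:=0 .
$$

The functional $D$ is convex. By Hölder's inequality, its minimum over probability measures is $\|g\|_q^2=(\int|g|^q)^{2/q}$. If $g\ne0$, the only minimizer is
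$$
\rho^*=\frac{|g|^q\,dw}{\int|g|^q\,dw}.
$$

Our first result identifies $D$ as the limit of both (2) and (3). All proofs are given in Appendix A.

**Theorem 1 (Common limit).** *There are constants $0<C_{\rm opt}\le C_{\rm iid}<\infty$, depending only on $d$, such that the following holds for every Barron target.*

*(a) Let $\rho_N\to\rho$ in total variation be probability measures with $\rho_N\ge c\,(dw+|\mu|)$ for some $c>0$. For a Sobolev target, $\rho_N\ge c\,dw$ suffices. If $X_N\sim\rho_N^{\otimes N}$, then*
$$
\mathbb E\,\big|N^\alpha L(X_N)-C_{\rm iid}D[\rho]\big|\to0 .
$$

*(b) The functionals $N^\alpha F_N$ $\Gamma$-converge to $C_{\rm opt}D$. That is, $\liminf N^\alpha F_N[\rho_N]\ge C_{\rm opt}D[\rho]$ whenever $\rho_N\to\rho$ weakly, and for each probability measure $\rho$ some such sequence attains this value as a limit.*

Part (b) describes the global minimizers of the original problem.

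**Corollary 2.** *For every Barron target, $N^\alpha E_N\to C_{\rm opt}\|g\|_q^2$. If $g\neq0$ and $X_N\in W^N$ satisfies $L(X_N)/E_N\to1$, then $X_N/N\to\rho^*$ weakly.*

In particular, $E_N=o(N^{-\alpha})$ exactly when $\mu$ is singular. Since losses scale as $N^{-\alpha}$, the cost of independence, measured in width, is
$$
\kappa_d:=(C_{\rm iid}/C_{\rm opt})^{1/\alpha}.
$$

**Theorem 3 (Cost of independence).** *Let $B=\dfrac{\pi^{d/2}}{\Gamma(d/2+1)}\cdot\dfrac{\pi}{\sin(\pi/\alpha)}$. Then*
$$
\frac{d\,\pi^s}{3\,\Gamma(s+1)}\le C_{\rm opt}\le C_{\rm iid}\le B^\alpha. \tag{4}
$$
*Consequently, $\kappa_d<7.9$ for all $d\geq1$, and $\limsup_{d\to\infty}\kappa_d\le e^{3/2}<4.49$.*

Together, these statements give our main result.

**Theorem 4 (Sampling versus global optimization).** *Let $d\ge1$, let $f$ be a Barron target with $g\ne0$, and put*
$$
\rho=0.99\,\rho^*+0.01\,\frac{dw+|\mu|}{|W|+|\mu|(W)} .
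$$
*Then $G_{8N}[\rho]<E_N$ for all large $N$. Moreover, a single draw $X\sim\rho^{\otimes 8N}$ satisfies $L(X)<E_N$ with probability tending to one.*

We now return to averaged predictors. Define $F_N^R$ and $G_N^R$ as in (2) and (3), but with the loss $J[R^{-1}\sum_{i=1}^R u_{X_i}]$, where the $X_i$ are independent copies of $X$.

**Proposition 5 (Ensembles).** *For a Sobolev target, a continuous positive probability density $\rho$, and any fixed $R\ge1$,*
$$
N^\alpha F^R_N[\rho]\to\frac{C_{\rm opt}}R D[\rho],\qquad N^\alpha G^R_N[\rho]\to\frac{C_{\rm iid}}R D[\rho].
$$

Thus, for $g\neq0$, the ratio of the product value to the inner minimum has a limit that does not depend on $f$, $\rho$ or $R$.

**Remark.** The product ansatz is not exact in general. For $d=1$, formula (6) below applies with $a_0(h)=(2\pi)^{-4}\int(h''+h)^2$. Take $g=1$ and test with a multiple of $t^2(\varepsilon-t)^2$ on each gap of length $\varepsilon$. The gap contributes at least $(1-o(1))(2\pi)^4\varepsilon^5/720$. Equal spacing attains $2\zeta(4)=(2\pi)^4/720$, whereas a unit exponential gap has fifth moment $120$. Hence $\kappa_1\ge120^{1/4}>3.3$.

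**Remark.** A linear change of variables extends the results to all nondegenerate centered Gaussian inputs. If another input law gives a loss between $aJ$ and $bJ$, then Thm. 4 holds with width $\lceil 8Nb/a\rceil$.

## 4 Numerical algorithm

Cai, Li and Shen optimize over mixtures $\rho_\beta=\sum_{i=1}^n\beta_i\phi_i$ of fixed densities, with $\beta$ in the probability simplex. The next result shows that the non-convexity of this problem vanishes as the width grows.

**Corollary 6.** *For a Sobolev target and densities $\phi_i\ge c>0$, the functions $\beta\mapsto N^\alpha G_N[\rho_\beta]$ converge uniformly to the convex function $\beta\mapsto C_{\rm iid}D[\rho_\beta]$.*

The mixture only has to approximate the fixed density $\rho^*$. So the number of components needed for a given relative accuracy does not grow with the width.

One can also estimate $\rho^*$ directly, because the output weights of a pilot network reveal $g$. Let $\Pi_\ell$ be the projection onto spherical harmonics of even degree $\ell$.

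> **Algorithm 1: Two-stage sampling**
>
> 1. Draw $N$ uniform neurons $w_j$ and fit the output weights $a_j$ by least squares.
> 2. Set $\hat g=\sum_{\ell\le N^{1/(2d)}}\Pi_\ell\big(\sum_ja_j\delta_{w_j}\big)$.
> 3. Set $\hat\rho=0.99\,|\hat g|^q/\!\int|\hat g|^q+0.01/|W|$, or take $\hat\rho$ uniform if $\hat g=0$.
> 4. Discard the pilot network, draw $X\sim\hat\rho^{\otimes8N}$, and return $u_X$.

**Theorem 7.** *For every Sobolev target with $g\ne0$, the output of Alg. 1 satisfies $J[u_X]<E_N$ with probability tending to one.*

The algorithm needs no prior knowledge of $g$, and it never moves a hidden weight.

## 5 Conclusion

For wide ReLU networks with Gaussian inputs, independent sampling and global optimization are governed by the same convex density functional. Coordinating the neurons saves less than a factor eight in width, whatever the dimension.

The results concern the population loss as $N\to\infty$ with $d$ and $f$ fixed. We do not estimate the width at which this regime begins, and we expect it to grow at least exponentially with $d$. The exact value of $\kappa_d$ remains open, as do the cases of networks with biases and of several hidden layers.

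## Appendix A. Proof of results

We introduce a regularized loss and show that a small fraction of extra random neurons pays for the regularization (A.1). The regularized loss is nearly local (A.2), which lets us compute its limits (A.3). The remaining subsections deduce the theorems.

### A.1 A regularized loss

Write $\|\cdot\|$ for the $L^2$ norm. Sums over $\ell$ run over even degrees. The Funk–Hecke formula for ReLU (Bach, 2017a, Appendix D) gives, in our normalization,
$$
\Big\|\int\sigma_w\,d\nu\Big\|_{\mathcal H}^2=\sum_\ell\frac{\|\Pi_\ell\nu\|^2}{\lambda_\ell},\qquad
\lambda_\ell=\pi^{-2s}\frac{\Gamma(\frac{\ell+d+2}2)^2}{\Gamma(\frac{\ell-1}2)^2}\sim\Big(\frac{\ell}{2\pi}\Big)^{2s}. \tag{5}
$$
Let $V=H^s(W)\subset C(W)$. For $\tau\ge0$, define dual squared norms on $V$ and $V^*$ by
$$
a_\tau(h)=\sum_\ell(\lambda_\ell+\tau)\|\Pi_\ell h\|^2,\qquad |\nu|_\tau^2=\sum_\ell\frac{\|\Pi_\ell\nu\|^2}{\lambda_\ell+\tau}.
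$$
Set
$$
L_\tau(X;\mu):=\min_{\nu\in\operatorname{span}\{\delta_w:w\in X\}}|\mu-\nu|_\tau^2=\max_{h\in V,\ h|_X=0}\big(2\mu(h)-a_\tau(h)\big). \tag{6}
$$
Then $L(X)=L_0(X;\mu)$, and $L_\tau$ decreases as $X$ or $\tau$ grows. Also,
$$
L_\tau(X;g)\le\frac{\|g\|^2}\tau,\qquad L_\tau(X\cup Z;\mu+\mu')^{1/2}\le L_\tau(X;\mu)^{1/2}+L_\tau(Z;\mu')^{1/2}. \tag{7}
$$
Let $n_\ell$ be the rank of $\Pi_\ell$. The addition theorem and Weyl's law give, as $\tau\to\infty$,
$$
v(\tau):=|\delta_w|^2_\tau=\frac1{|W|}\sum_\ell\frac{n_\ell}{\lambda_\ell+\tau}\sim\int_{\mathbb R^d}\frac{d\xi}{|\xi|^{2s}+\tau}=\frac B\alpha\,\tau^{1/\alpha-1}. \tag{8}
$$

**Lemma 8.** *Let $Y_n$ consist of $n$ independent uniform points. There are numbers $\tau_n\sim(n/(|W|B))^\alpha$ such that, for all finite $X$ and all $y\in V^*$,*
$$
\mathbb E\,L_0(X\cup Y_n;y)\le L_{\tau_n}(X;y).
$$

*Proof.* Put $\tau_0=0$ and $\tau_{n+1}=\tau_n+1/(|W|v(\tau_n))$. Then $\tau_n\to\infty$, and (8) gives $\tau_{n+1}^{1/\alpha}-\tau_n^{1/\alpha}\to1/(|W|B)$. We prove the inequality by induction on $n$.

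Let $b_Z$ be the bilinear form of $L_0(Z;\cdot)$, and let $\bar b=\mathbb E\,b_{X\cup Y_n}$. Fix $y$, and define $h\in V$ by $z(h)=\bar b(y,z)$ for all $z\in V^*$. Then $h|_X=0$. The induction hypothesis gives $\bar b(z,z)\le|z|^2_{\tau_n}$, so $z(h)^2\le\bar b(y,y)|z|_{\tau_n}^2$. By duality,
$$
a_{\tau_n}(h)\le\bar b(y,y)=y(h).
$$
Adding a point $w$ to $Z$ lowers $b_Z(y,y)$ by $b_Z(y,\delta_w)^2/b_Z(\delta_w,\delta_w)$. By Cauchy–Schwarz, the mean of this gain over $Y_n$ is at least $h(w)^2/v(\tau_n)$. Averaging over $w$ gives
$$
\mathbb E\,L_0(X\cup Y_{n+1};y)\le y(h)-(\tau_{n+1}-\tau_n)\|h\|^2\le2y(h)-a_{\tau_{n+1}}(h).
$$
By (6), the last expression is at most $L_{\tau_{n+1}}(X;y)$. ∎

In the rest of A.1–A.4, $N\to\infty$ may be real, $m>0$ is a parameter, and
$$
\tau=mN^\alpha,\qquad r=N^{-1/d}.
$$

**Lemma 9.** *Let $\mu=g\,dw+\mu_{\rm sing}$ be a finite signed measure, and let $Z$ be a Poisson process of intensity $\delta N|\mu|$. Then*
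$$
\limsup_N N^\alpha\,\mathbb E\,L_\tau(Z;\mu)\le C(d,m,\delta)\,\|g\|_1 .
$$

*Proof.* Write $n=\delta N$ and $v=v(\tau)=O(N^{1-\alpha})$. Give each point of $Z$ the weight $n^{-1}d\mu/d|\mu|$. This is an unbiased estimator of $\mu$, with variance $|\mu|(W)v/n$ in the norm $|\cdot|_\tau$. By this bound, (7), the Jordan decomposition and inner regularity, it suffices to prove $\mathbb E L_\tau(Z;\mu)=o(v/N)$ when $\mu\ge0$ is carried by a compact null set.

Such a set has a partition into $o(N)$ cells of diameter $o(r)$. For points at distance $\theta$, the normalized Gegenbauer polynomials satisfy $1-P_\ell(\cos\theta)\le\ell\theta$ by Bernstein's inequality. Hence
$$
|\delta_w-\delta_{w'}|_\tau^2=\frac2{|W|}\sum_\ell\frac{n_\ell(1-P_\ell(\cos\theta))}{\lambda_\ell+\tau}=O(\theta v/r).
$$
Within a cell, this is at most some $\omega=o(v)$.

Suppose a cell has mass $p>0$ and receives $k$ points. Give each of them the weight $p/(\vartheta k)$, where $\vartheta=1-e^{-np}$. This estimates the restriction of $\mu$ to the cell without bias. We have $\mathbb E[k^{-1};k\ge1]\le2\vartheta/(np)$ and $p/\vartheta\le p+1/n$. Conditioning on $k$ therefore bounds the variance by
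$$
\frac{p^2\omega}{\vartheta^2}\,\mathbb E[k^{-1};k\ge1]+\frac{p^2v}{e^{np}-1}\le\frac{2\omega(p+1/n)}n+\frac{2v}{n^2}.
$$
The cells are independent, and these bounds sum to $o(v/N)$. ∎

### A.2 Localization

Partition $W$, up to a null set, into finitely many small open cells. For each cell, let $\psi$ be the azimuthal equal-area chart centered at one of its points. This chart preserves volume and is an isometry to first order at its center. For $w$ in the cell, the configuration seen from $w$ is
$$
X^w:=\big(\psi(X)-\psi(w)\big)/r\subset\mathbb R^d,
$$
where points outside the chart are ignored.

**Lemma 10.** *For all $m,\eta>0$, there are such a partition and a function $I$ of point sets in $\mathbb R^d$ with the following properties. The function $I$ takes values in $[0,1/m]$, depends only on the points in a fixed ball, and decreases when points are added. For every $g\in L^2(W)$,*
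$$
\limsup_N\ \sup_X\Big|N^\alpha L_\tau(X;g)-\int g(w)^2I(X^w)\,dw\Big|\le\eta\|g\|^2 .
$$

*Proof.* We obtain the bound with a multiple of $\eta$ depending only on $m$, which suffices.

Fix a smooth radial function $\chi_1$ with compact support in the open unit ball and $\|\chi_1\|=1$. Put $\chi=\Lambda^{-d/2}\chi_1(\cdot/\Lambda)$, where $\Lambda\ge1$ will be large. Fix $e\in W$, and let $dU$ be Haar measure on $O(d+1)$ with total mass $|W|$. Define
$$
p_U(y)=U\exp_e(ry),\qquad S_Uh=\chi\cdot(h\circ p_U).
$$
For each $y$, the point $p_U(y)$ is uniformly distributed, so $\int\langle S_Uh,S_Uh'\rangle\,dU=\langle h,h'\rangle$. On $\mathbb R^d$, with $\hat u(\xi)=\int u\,e^{-2\pi i\xi\cdot y}dy$, let
$$
\|u\|_\pm^2=\int(m+|\xi|^{2s})^{\pm1}|\hat u|^2\,d\xi .
$$

(1) *Comparison of norms.* We claim that, for large $\Lambda$ and then small $r$,
$$
\int\|S_Uh\|_+^2\,dU\le(1+\eta)N^{-\alpha}a_\tau(h),\qquad\int\|S_U\nu\|_-^2\,dU\le(1+\eta)N^\alpha|\nu|_\tau^2 . \tag{9}
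$$
Both left sides are $O(d+1)$-invariant quadratic forms, so different degrees are orthogonal for them by Schur's lemma. By density and Fatou's lemma, it suffices to treat a harmonic $h$ of degree $\ell$ with $\|h\|=1$, uniformly in $\ell$.

Let $t=r\sqrt{\ell(\ell+d-1)}/(2\pi)$. By (5), $N^{-\alpha}(\lambda_\ell+\tau)=(1+o(1))(m+t^{2s})$ uniformly in $\ell$. Let $\xi$ be a random vector with density $\int|\widehat{S_Uh}|^2dU$, and put
$$
\Theta=\frac{m+|\xi|^{2s}}{m+t^{2s}}.
$$
We must show that $\mathbb E\Theta$ and $\mathbb E\Theta^{-1}$ are close to $1$.

The function $u=h\circ p_U$ solves $A_ru=t^2u$, where $A_r$ is the rescaled Laplace–Beltrami operator in normal coordinates. As $r\to0$, its coefficients converge smoothly on $\operatorname{supp}\chi$ to those of $A=-\Delta/(4\pi^2)$. Since $\|\nabla^ih\|\le C_i(1+\ell)^i$, we also have
$$
\int|\partial^\gamma u(y)|^2dU\le C_\gamma(1+t)^{2|\gamma|}\qquad(|ry|\le1).
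$$
We use two identities:
$$
(A^j-t^{2j})(\chi u)=[A^j,\chi]u+\chi(A^j-A_r^j)u,\qquad t^{2j}\chi u=\chi A_r^ju=\sum_{|\gamma|\le2j}\partial^\gamma(c_\gamma u).
$$
Derivatives of $\chi$ have $L^2$ norm $O(1/\Lambda)$, and $\|c_\gamma\|\le C_j$ for small $r$. Therefore
$$
\mathbb E(|\xi|^{2j}-t^{2j})^2\le\big(C_j/\Lambda+o(1)\big)^2(1+t)^{4j},\qquad \mathbb E(1+|\xi|)^{-4j}\le C_j(1+t)^{-4j},
$$
with $C_j$ independent of $\Lambda$ and $\ell$. The first bound with $j=1$ shows that $\Theta\to1$ in probability, uniformly in $\ell$, as $r\to0$ and then $\Lambda\to\infty$. Both bounds with $j=\lceil s\rceil$ show that $\mathbb E\Theta^{\pm2}$ stay bounded. Uniform integrability now proves (9).

(2) *Comparison of losses.* For $i=1,2,3$, let
$$
I_i(Y;\zeta)=\max\{2\langle\zeta,u\rangle-\|u\|_+^2:\ u=0\text{ on }Y\text{ and on }\{|y|\ge i\Lambda\}\}.
$$
The square root of $I_i(Y;\cdot)$ is a seminorm bounded by $m^{-1/2}\|\cdot\|$. Write $I_i(Y)=I_i(Y;\chi)$ and $X_U=\{y:|y|<4\Lambda,\ p_U(y)\in X\}$.

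If $h$ vanishes on $X$, then $N^\alpha S_Uh$ is admissible for $I_1(X_U;\cdot)$. If $\nu$ is a measure on $X$, then $S_U\nu$ annihilates every function admissible for $I_3(X_U;\cdot)$. Applying (9) to the two expressions in (6) gives
$$
\frac1{1+\eta}\int I_3(X_U;S_Ug)\,dU\le N^\alpha L_\tau(X;g)\le(1+\eta)\int I_1(X_U;S_Ug)\,dU .
$$
Moreover, $\int\|S_Ug-g(Ue)\chi\|^2dU\to0$. This is clear for continuous $g$ and follows for $g\in L^2$ by density. We may therefore replace $I_i(X_U;S_Ug)$ by $g(Ue)^2I_i(X_U)$, with an error $o(1)$ that is uniform in $X$.

(3) *Change of chart.* Let $w=Ue$. The map $\Phi(y)=(\psi(p_U(y))-\psi(w))/r$ identifies $X_U$ with the part of $X^w$ in its image. For small cells and small $r$, it is arbitrarily close in $C^j(\{|y|\le4\Lambda\})$ to an orthogonal map, where $j=\lceil s\rceil$. Extend it to a diffeomorphism of $\mathbb R^d$ with the same property.

By the chain rule, composition with $\Phi^{\pm1}$ has norm at most $1+o(1)$ for the Fourier weights $1$ and $\theta+|\xi|^{2j}$, for each fixed $\theta>0$. Here $o(1)$ refers to the distance from the orthogonal map. Interpolation gives the same bound for the weight $m+(\theta+|\xi|^{2j})^{s/j}$. Taking $\theta$ small gives it for $\|\cdot\|_+$.

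The function $\chi$ is radial, and the maximizers in $I_i(Y)$ satisfy $\|u\|_+^2\le1/m$. Transporting these maximizers by $\Phi^{\pm1}$ yields
$$
I_1(X_U)-\eta\le I_2(X^w)\le I_3(X_U)+\eta .
$$
Together with step (2), this proves the lemma with $I=I_2$. ∎

### A.3 Limits of the regularized loss

**Lemma 11.** *For each $m>0$, there are bounded functions $c_m^{\rm iid},c^{\rm opt}_m$ on $[0,\infty)$ such that the following holds for all $g\in L^2$ and all finite measures $\rho\ge0$.*

*(i) If $X_N$ is Poisson with intensity $N\rho_N$, and $\rho_N\to\rho$ in total variation, then $N^\alpha L_\tau(X_N;g)\to\int g^2c_m^{\rm iid}(\rho_{\rm ac})$ in probability and in mean.*

*(ii) If $X_N/N\to\rho$ weakly, then $\liminf N^\alpha L_\tau(X_N;g)\ge\int g^2c_m^{\rm opt}(\rho_{\rm ac})$. Some such family attains this value as a limit.*

*Moreover, there are constants $0\le C_{\rm opt}\le C_{\rm iid}\le B^\alpha$ such that, in each case, $c_m(t)\uparrow Ct^{-\alpha}$ as $m\downarrow0$, for every $t>0$.*

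*Proof.* Fix $\eta$ and take $I$ from Lemma 10.

(i) Let $P(t)$ be the mean of $I$ under the Poisson process of intensity $t\,dy$. By Lebesgue differentiation, the intensity of $X_N^w$ converges to $\rho_{\rm ac}(w)\,dy$ in total variation on bounded sets, in measure with respect to $w$. The variables $I(X_N^w)$ and $I(X_N^{w'})$ are independent unless $w$ and $w'$ are within distance $O(r)$. Hence
$$
\int g^2I(X_N^w)\,dw\to\int g^2P(\rho_{\rm ac})\,dw
$$
in mean square.

Now take $g=1$ and $\rho_N=t\,dw$. By Lemma 10, the upper and lower limits of $N^\alpha\mathbb EL_\tau/|W|$ are within $\eta$ of $P(t)$. They do not depend on $\eta$, so they coincide. Call their value $c_m^{\rm iid}(t)$. Then $|P-c_m^{\rm iid}|\le\eta$ everywhere, and letting $\eta\to0$ proves (i).

(ii) For a periodic set $Y\subset\mathbb R^d$, let $\bar I(Y)$ be the average of $I(Y-z)$ over a period. Put
$$
K(t)=\sup_{t'>t}\ \inf\{\bar I(Y):Y\text{ periodic, of density at most }t'\}.
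$$
This function is bounded, nonincreasing and lower semicontinuous.

Suppose $X_N/N\to\rho$. Let $\theta$ be a weak-$*$ limit in $L^\infty$ of $w\mapsto I(X^w_N)$ along a subsequence. For a closed coordinate cube $Q$ inside a cell, extend the rescaled points of $X_N\cap Q$ periodically. On $Q$, this changes $I(X_N^w)$ only in a boundary layer of volume $O(r)$. Since $\limsup|X_N\cap Q|/N\le\rho(Q)$, we obtain
$$
\frac1{|Q|}\int_Q\theta\ge K\Big(\frac{\rho(Q)}{|Q|}\Big).
$$
Shrinking $Q$ gives $\theta\ge K(\rho_{\rm ac})$ almost everywhere. Thus $\liminf\int g^2I(X_N^w)\ge\int g^2K(\rho_{\rm ac})$.

Conversely, take the open cubes of a fine coordinate grid that lie inside the cells, and let $t_Q=\rho(Q)/|Q|$. Fill each $Q$ with an $r$-scaled periodic set of density at most $t_Q+2\delta$ and with $\bar I\le K(t_Q+\delta)+\delta$. Add further points so that the limit of $X_N/N$ is $(t_Q+2\delta)\,dw$ on each $Q$, and $\rho$ elsewhere. Let the mesh, and then $\delta$, tend to zero. These limit measures converge weakly to $\rho$, and $t_Q\to\rho_{\rm ac}$ almost everywhere. The reverse Fatou lemma and a diagonal choice give a family with $X_N/N\to\rho$ and
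$$
\limsup\int g^2I(X_N^w)\le\int g^2K(\rho_{\rm ac}).
$$

By Lemma 10, the lower and upper $\Gamma$-limits of $N^\alpha L_\tau$ at $\rho$ are within $\eta\|g\|^2$ of $\int g^2K(\rho_{\rm ac})$. As in (i), the case $g=1$, $\rho=t\,dw$ defines $c_m^{\rm opt}(t)$ and shows that $|K-c_m^{\rm opt}|\le\eta$. Letting $\eta\to0$ proves (ii).

Finally, replacing $N$ by $Nt$ gives $c_m(t)=t^{-\alpha}c_{mt^{-\alpha}}(1)$ in both cases. Since $c_m(1)$ increases as $m$ decreases, we may set $C=\sup_mc_m(1)$. Typical Poisson samples compete in (ii), so $C_{\rm opt}\le C_{\rm iid}$. Lemma 8 with $X=\emptyset$ and $n\sim N|W|$, together with (7), gives $C_{\rm iid}\le B^\alpha$. ∎

### A.4 Proof of Theorem 1 and Corollary 2

Let $g_M=g\mathbf 1_{\{|g|\le M\}}$ and $\mu_M=\mu-g_M\,dw$. Let $Y$ and $Z$ be independent Poisson processes with intensities $\delta N\,dw$ and $\delta N|\mu|$. Since $|\mu_M|\le|\mu|$, Lemma 9 gives, for fixed $m$ and $\delta$,
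$$
\lim_{M\to\infty}\limsup_NN^\alpha\,\mathbb E\,L_\tau(Z;\mu_M)=0. \tag{10}
$$
For every $X$, (7) gives
$$
L(X)^{1/2}\ge L_\tau(X\cup Z;g_M)^{1/2}-L_\tau(Z;\mu_M)^{1/2}. \tag{11}
$$
If $m<(\delta/B)^\alpha$, then $\tau_{|Y|}\ge\tau$ outside an event of exponentially small probability. Since $L\le\|f\|_{\mathcal H}^2$, Lemma 8 and (7) give
$$
\mathbb E_YL(X\cup Z\cup Y)\le\big(L_\tau(X;g_M)^{1/2}+L_\tau(Z;\mu_M)^{1/2}\big)^2+o(N^{-\alpha}). \tag{12}
$$

*Part (a).* First let $X_N$ be Poisson with intensity $N\rho_N$. Apply Lemma 11(i) to $X_N\cup Z$ in (11), and use (10). This bounds $N^\alpha L(X_N)$ from below, asymptotically in probability, by
$$
\int g^2c_m^{\rm iid}(\rho_{\rm ac}+\delta|g|)\,dw.
$$
As $m\downarrow0$ and then $\delta\downarrow0$, this increases to $C_{\rm iid}D[\rho]$.

For the upper bound, $X_N$ can be coupled to contain $X\cup Z\cup Y$, where $X$ is an independent Poisson process of intensity $(1-\delta/c)N\rho_N$. By (10), (12) and Lemma 11(i),
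$$
\limsup N^\alpha\mathbb EL(X_N)\le C_{\rm iid}(1-\delta/c)^{-\alpha}D[\rho].
$$
Here $D[\rho]<\infty$, because $g\in L^1$, $\rho_{\rm ac}\ge c(1+|g|)$ and $\alpha>1$. For a Sobolev target, use $g$ in place of $g_M$ and omit $Z$. Then $\rho_N\geq c\,dw$ is enough. Now let $\delta\to0$.

Outside an event of exponentially small probability, $N$ independent points can be placed between Poisson processes of intensities $(1\pm\varepsilon)N\rho_N$. Both bounds therefore transfer to independent samples. For nonnegative variables, a lower bound in probability and a matching upper bound in mean imply convergence in $L^1$. This proves (a).

*Part (b).* We have $Y/N\to\delta\,dw$ and $Z/N\to\delta|\mu|$ in probability. So we can choose realizations with these limits for which the losses in (10) and (12) are at most $1+o(1)$ times their means. Using Lemma 11(ii) in (11), we obtain for deterministic configurations
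$$
X_N/N\to\rho\quad\Longrightarrow\quad\liminf N^\alpha L(X_N)\ge C_{\rm opt}D[\rho]. \tag{13}
$$

Suppose $D[\rho]<\infty$. Apply (12) to the family of Lemma 11(ii) for $g_M$ and $(1-\varepsilon)\rho$, with $\delta(|W|+|\mu|(W))<\varepsilon$. The resulting configurations eventually have fewer than $N$ points, and we pad them to $N$ points. Let $M\to\infty$ and $\varepsilon\to0$ along a diagonal. This gives $X_N\in W^N$ with
$$
X_N/N\to\rho,\qquad N^\alpha L(X_N)\to C_{\rm opt}D[\rho]. \tag{14}
$$
In A.5 we show that $C_{\rm opt}>0$, using only (14) with $D[\rho]<\infty$. Then (13) gives (14) also when $D[\rho]=\infty$. A random permutation of $X_N$ has all marginals equal to $X_N/N$, so (14) provides the upper bound in (b).

For the lower bound, let $X_N$ be random with marginals $\rho_N\to\rho$. Along a subsequence, $X_N/N$ converges in law to a random probability measure $\varrho$ with mean $\rho$. By Skorokhod's representation, (13) and Fatou's lemma,
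$$
\liminf N^\alpha\mathbb EL(X_N)\ge C_{\rm opt}\,\mathbb ED[\varrho]\ge C_{\rm opt}D[\rho].
$$
The last step is Jensen's inequality. It applies because $D$ is convex and, being a $\Gamma$-limit by (13) and (14), weakly lower semicontinuous. This proves (b).

Corollary 2 follows from (13), (14), weak compactness and the uniqueness of $\rho^*$. ∎

### A.5 Proof of Theorems 3 and 4

The upper bounds in (4) are part of Lemma 11. For the lower bound, take $\mu=dw/|W|$. With $t=w\cdot w'$,
$$
\langle\sigma_w,\sigma_{w'}\rangle_{\mathcal H}=\frac{4\pi^{s+2}}{\Gamma(s)}\big(t\arcsin t+\sqrt{1-t^2}\big)=\sum_{j\ge0}b_jt^{2j}.
$$
The bracket has second derivative $(1-t^2)^{-1/2}$. Hence $b_j>0$ and $b_j\sim\pi^{s+3/2}j^{-5/2}/\Gamma(s)$. Laplace's method gives
$$
m_j:=\int(w\cdot w')^{2j}d\mu(w')\sim|W|^{-1}(\pi/j)^{d/2}.
$$

Let $\nu=\sum_{i=1}^Na_i\delta_{w_i}$ have arbitrary real weights with sum $a$. Let $P_i$ be the orthogonal projection onto $w_i^{\otimes j}$. The symmetric matrix $T=\sum_ia_iP_i$ has trace $a$ and rank at most $N$, so $\|T\|_F^2\ge a^2/N$. Hence
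$$
\iint(w\cdot w')^{2j}\,d(\mu-\nu)\,d(\mu-\nu)=\|T\|_F^2+(1-2a)m_j\ge a^2\Big(\frac1N-m_j\Big).
$$
The left side is also nonnegative, and it equals $(1-a)^2$ for $j=0$. Therefore
$$
|\mu-\nu|_0^2\ge b_0(1-a)^2+a^2\sum_{j\ge1}b_j\Big(\frac1N-m_j\Big)_+ .
$$
If the loss tends to zero, then $a\to1$. Substituting $j=\pi(N/|W|)^{2/d}z$ and passing to the limit in the Riemann sum gives
$$
\liminf N^\alpha E_N\ge|W|^{3/d}\frac{\pi^s}{\Gamma(s)}\int_1^\infty z^{-5/2}(1-z^{-d/2})\,dz=|W|^{3/d}\frac{d\,\pi^s}{3\Gamma(s+1)}.
$$
For uniform $\rho$ we have $D[\rho]=|W|^{3/d}$, so (14) proves (4).

Put $y=3/(d+3)=1-1/\alpha$. By (4),
$$
\kappa_d\le\frac{\pi}{\sin\pi y}\cdot\frac{\big(3\Gamma(s+1)/d\big)^{1-y}}{\Gamma(d/2+1)} .
$$
For $d=1$, this equals $2\sqrt{2\pi}\,6^{1/4}<7.85$. In general, write $\Gamma(z+1)=\sqrt{2\pi z}\,(z/e)^ze^{\vartheta(z)}$, where $\vartheta$ is positive and decreasing. This yields
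$$
\kappa_d\le\frac{\pi y}{\sin\pi y}\,(3\pi y)^{-y/2}\,(1-y)^{\,y-3/(2y)}. \tag{15}
$$
The right side tends to $e^{3/2}$ as $y\to0$.

For $d\ge2$ we have $y\le3/5$. On this range,
$$
\log\frac{\pi y}{\sin\pi y}\le2y^2,\qquad-\frac{\log(1-y)}y\le1+\frac y2+\frac{2y^2}3 .
$$
Both left sides have power series with nonnegative coefficients, so it suffices to check these inequalities at $y=3/5$. Taking logarithms in (15),
$$
\log\kappa_d\le\Big[2y^2-\frac y2\log(3\pi y)\Big]+\Big[\frac32+\frac{3y}4-\frac{y^3}2\Big].
$$
For $y\le1/8$, the first bracket is at most $1/32+1/(6\pi e)<0.06$. It is convex on $[1/8,3/5]$ and is below $0.201$ at $3/5$. The second bracket is increasing, so it is at most $1.842$. Thus $\kappa_d\le e^{2.043}<7.9$, which proves Thm. 3.

For the measure $\rho$ in Thm. 4, we have $D[\rho]\le0.99^{-\alpha}\|g\|_q^2$. By Thm. 1(a) and Cor. 2, the ratio $L(X)/E_N$ converges in $L^1$ to a constant that is at most $(\kappa_d/7.92)^\alpha<1$. ∎

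### A.6 Proof of Proposition 5

Let $Q_X$ be the projection onto the orthogonal complement of the neurons in $X$, so that $f-u_X=Q_Xf$. The expected ensemble loss is
$$
R^{-1}\,\mathbb EL(X)+(1-R^{-1})\,\|\mathbb EQ_Xf\|_{\mathcal H}^2 . \tag{16}
$$
Both lower bounds follow from Thm. 1. For the upper bounds, we must make the second term negligible.

(1) *Small rotations.* Suppose that $X$ contains $\lfloor\delta N\rfloor$ independent uniform points, outside an event of exponentially small probability. Let $U$ be an independent random rotation with a continuous density supported in a neighborhood $\mathcal O$ of the identity. Put $\omega=\sup_{U\in\mathcal O}\|g\circ U-g\|$, which tends to zero as $\mathcal O$ shrinks. Since $Q_{UX}f=UQ_XU^{-1}f$, Lemma 8 and (7) give
$$
\mathbb E\|Q_{UX}f-UQ_Xf\|_{\mathcal H}^2\le(C_\delta\omega^2+o(1))N^{-\alpha}.
$$
The same bounds show that $N^{\alpha/2}\mathbb EQ_Xf$ is bounded. They also give, for every Sobolev target $f'$,
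$$
\langle\mathbb EQ_Xf,f'\rangle_{\mathcal H}=\mathbb E\langle Q_Xf,Q_Xf'\rangle_{\mathcal H}=O(N^{-\alpha}).
$$
Hence $N^{\alpha/2}\mathbb EQ_Xf\to0$ weakly in the closed span of the neurons. On this span, the averaging operator $\mathbb EU$ has a continuous kernel on the sphere, so it is compact. It follows that
$$
\limsup N^{\alpha}\|\mathbb EQ_{UX}f\|^2_{\mathcal H}\le C_\delta\omega^2,\qquad\limsup N^\alpha|\mathbb EL(UX)-\mathbb EL(X)|\le C_\delta\omega. \tag{17}
$$
We also use the following consequence of Pythagoras' theorem and Jensen's inequality. If $X\subset X'$, then
$$
\|\mathbb EQ_Xf-\mathbb EQ_{X'}f\|^2_{\mathcal H}\le\mathbb EL(X)-\mathbb EL(X'). \tag{18}
$$

(2) *Product law.* Step (1) applies to $X\sim\rho^{\otimes N}$, with $\delta$ depending only on $\rho$. For small $\mathcal O$, every rotated density is at most $(1+\varepsilon)\rho$. By rejection sampling, each of $X$ and $UX$ can be embedded in a sample of $\lceil(1+2\varepsilon)N\rceil$ independent points from $\rho$, outside an event of exponentially small probability. Apply (18) to both embeddings, and use (17) and Thm. 1(a). This gives
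$$
\limsup N^\alpha\|\mathbb EQ_Xf\|^2_{\mathcal H}=O(\varepsilon+\omega).
$$
Shrinking $\mathcal O$ and then $\varepsilon$ proves the claim for $G_N^R$.

(3) *Optimal coupling.* Take $\lfloor(1-\varepsilon)N\rfloor$ points as in (14), and add $\lfloor\delta N\rfloor$ uniform points, where $2\delta<\varepsilon|W|\min\rho$. Call the result $X$. The density of the mean measure of $UX/N$ converges uniformly, and for small $\mathcal O$ its limit is strictly below $\rho$. Draw the remaining points from the normalized difference between $\rho$ and this mean measure, and permute all $N$ points at random. We obtain $X'\supset UX$ with every marginal equal to $\rho$.

By (14), (17) and Thm. 1(b), both $N^\alpha\mathbb EL(UX)$ and $N^\alpha\mathbb EL(X')$ are eventually within $O(\varepsilon)+C_\delta\omega$ of $C_{\rm opt}D[\rho]$. By (17) and (18), $N^\alpha\|\mathbb EQ_{X'}f\|_{\mathcal H}^2$ is eventually $O(\varepsilon+C_\delta\omega)$. Insert these bounds into (16), shrink $\mathcal O$, and let $\varepsilon\to0$. ∎

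### A.7 Proof of Corollary 6 and Theorem 7

If $\beta_N\to\beta$, then $\rho_{\beta_N}\to\rho_\beta$ in total variation. So Thm. 1(a) gives $N^\alpha G_N[\rho_{\beta_N}]\to C_{\rm iid}D[\rho_\beta]$. The limit is continuous in $\beta$ and the simplex is compact, which proves Cor. 6.

For Thm. 7, let $X_0$ be the pilot configuration and let $\Pi=\sum_{\ell\le N^{1/(2d)}}\Pi_\ell$. By (5) and Lemma 8,
$$
\mathbb E\|\hat g-\Pi g\|^2\le\Big(\max_{\ell\le N^{1/(2d)}}\lambda_\ell\Big)\,\mathbb EL(X_0)=O(N^{-\alpha/2}).
$$
Hence $\hat g\to g$ in $L^2$, in probability. Since $\big||a|^q-|b|^q\big|\le|a-b|^q$, the density $\hat\rho$ converges in total variation, in probability, to $\rho=0.99\rho^*+0.01\,dw/|W|$. Also, $\hat\rho\ge0.01/|W|$.

Apply Thm. 1(a) conditionally on the pilot network, along subsequences on which this convergence is almost sure. Together with Cor. 2, it shows that $J[u_X]/E_N$ converges in probability to a constant that is at most $(\kappa_d/7.92)^\alpha<1$. ∎
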